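\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage[algo2e,ruled]{algorithm2e}

\newcommand{\1}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

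\title{Learning Mixtures of General Gaussians:\\ Constant Separation Suffices Only in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far apart the components of a mixture of $k$ Gaussians with arbitrary unknown covariances must be for them to be learnable from $\poly(k)$ samples. Qiao, Guruganesh, Rawat, Dubey and Zaheer~\cite{QGR+22} nearly determined this threshold for identity covariances in low dimension. They left general Gaussians open, including on the line.

On the line, we give an algorithm that learns all weights, means and variances in $\poly(k)$ time whenever the weights are at least $1/\poly(k)$ and the components are at total variation distance at least $\Delta$, for any constant $\Delta>0$. The means and variances are otherwise unrestricted. The running time is $k^{\poly(1/\Delta)}$, and we show that $k^{\Omega(1/\Delta^2)}$ samples are necessary. Constant separation is therefore the threshold.

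No such algorithm exists in higher dimension. In the plane, every constant separation requires $k^{\Omega(\log\log k)}$ samples. In $\R^3$, $\exp(k^{\Omega(1)})$ samples are required even if any two components share only $k^{-1/2+\gamma}$ of their mass. In a larger constant dimension the same holds with $k^{-1+\gamma}$, and this exponent is optimal.

The algorithm evaluates high derivatives of a smoothed density at complex points, and chooses these points so that errors do not accumulate across scales. The exponential lower bound comes from lattices in division algebras.
\end{abstract}

\section{Introduction}

Given samples from a Gaussian mixture $P=\sum_{j=1}^k w_j\N(\mu_j,\Sigma_j)$ in $\R^d$, we would like to recover its components. Moitra and Valiant~\cite{MV10} and Belkin and Sinha~\cite{BS10} did this in polynomial time for every fixed $k$. Their cost is at least exponential in $k$, which cannot be avoided when the components are close together~\cite{MV10}. This raises the question of how much separation makes the cost polynomial in $k$.

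When every $\Sigma_j$ is the identity, the answer is essentially known. The critical distance between the means is $\Theta(\sqrt{\log k})$ in high dimension~\cite{RV17}. In low dimension it is $d/\sqrt{\log k}$, up to doubly logarithmic factors~\cite{QGR+22}. Thus, in fixed dimension, the components may overlap almost completely. The authors of~\cite{QGR+22} ask for an extension to general Gaussians, and note that it is open for $d=1$.

Unequal variances create a new difficulty. A Gaussian is itself a continuous mixture of narrower Gaussians. There is no common kernel to divide out, and a wide component can be imitated by narrow ones, whose errors can in turn be hidden by still narrower ones. We determine the critical separation for general Gaussians for $d=1$ and for every fixed $d\ge3$, and we show that the plane is already harder than the line.

\subsection{Overview of Results}

We call a mixture \emph{$\Delta$-separated} if any two of its components are at total variation (TV) distance at least $\Delta$. The \emph{overlap} of two densities is $\int\min\{g,g'\}=1-\dTV(g,g')$, and the overlap of a mixture is the largest overlap of two of its components. A mixture of $k$ components is \emph{balanced} if its weights lie in $[\frac1{3k},\frac3k]$. An algorithm \emph{learns} $P$ to accuracy $\eps$ if, with probability $0.9$, it outputs $k$ weighted Gaussians that match those of $P$, up to order, within $\eps$ in weight and in TV distance.

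Our main result is an efficient algorithm on the line under any constant separation.

\begin{theorem}[Upper bound, informal]\label{thm:upper-informal}
Every $\Delta$-separated mixture of $k$ univariate Gaussians with weights at least $1/\poly(k)$ can be learned to accuracy $\eps$ with $k^{\poly(1/\Delta)}/\eps^2$ samples, in time $(k/\eps)^{\poly(1/\Delta)}$.
\end{theorem}

The formal statement is Theorem~\ref{thm:upper}. Nothing is assumed about the range of the means or the ratio of the variances. To our knowledge, no bound polynomial in $k$ was known under constant separation, even for the number of samples.

Neither the constant separation nor the restriction to one dimension can be relaxed.

\begin{theorem}[Lower bounds, informal]\label{thm:lower-informal}
Learning balanced mixtures of $k$ Gaussians in $\R^d$, to an accuracy below half their separation, requires:
\begin{enumerate}
\item[(a)] $k^{\Omega(1/\Delta^2)}$ samples for $d=1$ and separation $\Delta$, whenever $k^{-1/20}\le\Delta\le c$;
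\item[(b)] $k^{\Omega(\log\log k)}$ samples for $d=2$ and any constant overlap, however small;
\item[(c)] $\exp(k^{\Omega(1)})$ samples for $d\ge 2n-1$ and overlap $k^{-1+1/n+\gamma}$, for any fixed $n\ge2$ and $\gamma>0$.
\end{enumerate}
\end{theorem}

See Theorem~\ref{thm:lower}. Part (c) says that, already in $\R^3$, components that are pairwise almost disjoint can be exponentially hard to identify. The limiting exponent $-1$ is the right one. At overlap $c_d/k$, each component dominates all the others on most of its mass, and polynomially many samples suffice, as one would expect. We verify this in Proposition~\ref{prop:small}.

Table~\ref{table} compares these results with the case of identity covariance. To use one scale for both, we convert a TV distance into the distance $D$ between two unit-variance Gaussians that have this TV distance. Thus $\Delta=\Theta(D)$ for $D\le1$, and the overlap is $e^{-\Theta(D^2)}$ for $D\ge1$.

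\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Critical $D$, & Critical $D$, & Samples at constant $D$,\\
Dimension & identity covariance & arbitrary covariances & arbitrary covariances\\ \hline
$d=1$ & $1/\sqrt{\log k}$ & $\Theta(1)$ & $k^{\Theta(1)}$\\ \hline
$d=2$ & $1/\sqrt{\log k}$ & $\Omega(\sqrt{\log\log k})$ and $O(\sqrt{\log k})$ & $k^{\Omega(\log\log k)}$\\ \hline
fixed $d\ge3$ & $1/\sqrt{\log k}$ & $\Theta(\sqrt{\log k})$ & $\exp(k^{\Omega(1)})$\\ \hline
\end{tabular}
\caption{The separation at which $\poly(k)$ samples become sufficient for balanced mixtures. The second column is from~\cite{MV10,Moi15,QGR+22}, up to doubly logarithmic factors. The last two columns are proved here.}
\label{table}
\end{table}

\paragraph{Limitations of our work.} We have not optimized the polynomial in $1/\Delta$ in Theorem~\ref{thm:upper-informal}, and it is far larger than the $1/\Delta^2$ of the lower bound. The critical separation in the plane remains open. Our hard instances have weights within a factor of three of uniform, rather than exactly uniform.

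\subsection{Proof Overview}

We represent $\N(\mu,\sigma^2)$ by the point $(\mu,\sigma)$ of the hyperbolic plane. The algorithm keeps an error bound for every unit ball that could contain a component, and repeatedly improves all these bounds. Suppose that we want to improve the bound near $(0,1)$.

\paragraph{A test at a complex point.} We smooth the density slightly and evaluate its $M$-th derivative at a complex point near $\sqrt M$, where $M=\poly(1/\Delta)$. This is a differentiated form of the Gaussian-windowed Fourier transform of~\cite{QGR+22}. The derivative suppresses very wide components. The window suppresses distant components, and also very narrow ones unless they lie inside it. What remains are the components of width comparable to $1$, and the very narrow components inside the window.

\paragraph{Comparable components do not cancel.} Near a complex point, each component looks like an exponential $e^{\lambda y}$, and the complex number $\lambda$ determines both its mean and its variance. By moving the point slightly, we arrange that the amplitudes decay like $e^{-c|\lambda|^2}$ around one dominant component. At our distance from the real axis, a change in variance moves $\lambda$ about $\sqrt M$ times more than a change in mean. So only $O(L/\Delta)$ components have $|\lambda|\le L$, rather than $L^2/\Delta^2$. A polynomial annihilates all but one of them, as in the methods of Prony and Tur\'an~\cite{Tur84}. Its cost $e^{\tilde O(L/\Delta)}$ is smaller than the decay $e^{-cL^2}$ of the others.

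\paragraph{Testing on the lighter side.} Errors in the narrow components inside the window are amplified by $e^{O(M)}$. There can be $k$ different scales, so this could compound to $e^{\Omega(Mk)}$. However, we may put the window at either $\sqrt M$ or $-\sqrt M$, and we choose the side with fewer candidate components. As in the familiar ``smaller half'' argument, a chain of amplifications then has length $O(\log k)$, and the total loss is $k^{O(M)}$.

\paragraph{Lower bounds.} On the line, we approximate a Gaussian by a grid of narrower ones, approximate the error by a finer grid, and repeat $\log k$ times. In the plane, long thin Gaussians of one width come in $\log k$ essentially different lengths. Averaging one random approximation for each length, as in Maurey's empirical method~\cite{Pis81}, gains a power of $\log k$ at every width. In $\R^3$, there are many more thin tubes than degrees of freedom, which is the overdetermination of line integrals studied by John~\cite{Joh38}. We obtain an explicit relation among nearly disjoint tubes from a lattice of matrices whose nonzero elements have determinant bounded away from zero. Such lattices are used in space-time coding~\cite{BRV05}.

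\subsection{Related Work}

\paragraph{Mixtures with a common covariance.} Regev and Vijayaraghavan~\cite{RV17} found the threshold $\sqrt{\log k}$, and efficient algorithms near it were given in~\cite{LL22,DK24}. Fourier methods give the low-dimensional results of~\cite{Moi15,QGR+22}, and were extended to other location families in~\cite{KKLZ26}. The dependence of statistical rates on the separation is studied in~\cite{NLRH26,GN26}. The results mentioned here concern translates of one distribution.

\paragraph{General Gaussians.} The moment algorithms of~\cite{KMV10,MV10} reduce to the univariate case, and deconvolve in order to isolate the narrowest component. Their exponents grow with $k$, as do those of~\cite{BS10}. Hardt and Price~\cite{HP15} gave tight bounds for two components. Clustering algorithms~\cite{AK05,AM05,BDH+20} allow unequal covariances, but need overlaps that vanish as $k$ grows.

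\paragraph{Lower bounds.} The sample lower bounds of~\cite{MV10,ABG+14,RV17,QGR+22} use spherical Gaussians. In fixed dimension they apply only when neighboring components are at TV distance $o(1)$. One level of our univariate construction is essentially the discretized Gaussian of~\cite{MV10}.

\paragraph{Density estimation.} The density of a mixture can be learned from $\tilde O(kd^2/\eps^2)$ samples with no separation~\cite{ABH+20}. This can be done efficiently on the line~\cite{ADLS17}, and for identity covariances in any dimension~\cite{DD26}. Theorem~\ref{thm:lower-informal} shows that such an estimate may not identify the components even when they barely overlap.

\subsection{Organization of the Paper}

Section~\ref{sec:learning} states the upper bound formally and derives it from a local refinement theorem, which Section~\ref{sec:local} proves. Appendix~\ref{sec:pseudocode} gives pseudocode, and Appendix~\ref{sec:deferred} contains two deferred calculations. The lower bounds are proved in Appendix~\ref{sec:lower}, which can be read on its own. Appendix~\ref{sec:small} treats overlap $O(1/k)$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

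\section{From Learning to Local Refinement}\label{sec:learning}

\begin{theorem}\label{thm:upper}
Let $\Delta,w,\eps\in(0,1/2]$ and $M=\lceil(C/\Delta)^{200}\rceil$, for a large absolute constant $C$. Given these parameters, Algorithm~\ref{algo} learns to accuracy $\eps$ any $\Delta$-separated mixture of univariate Gaussians whose weights are at least $w$. It uses $w^{-O(M)}\eps^{-2}$ samples and runs in time $w^{-O(M^2)}\eps^{-O(M)}$.
\end{theorem}

We count operations on real numbers, including rounding and elementary functions, at unit cost. Fix a sufficiently small absolute constant $h>0$, and set
\[
R=h^{-14},\qquad a=7\log_2(1/h),\qquad \delta=\Delta/2 .
\]
The constant in the definition of $M$ is chosen after $h$.

\paragraph{Geometry.} Let $\Hy=\{(\mu,\sigma):\sigma>0\}$, with the distance $\dist$ given by the metric $(\mathrm{d}\mu^2+\mathrm{d}\sigma^2)/\sigma^2$. Balls, gradients and Lipschitz constants on $\Hy$ refer to this metric. Affine maps of $\R$ act on $\Hy$ by isometries. Write $g_\theta$ for the density of $\N(\mu,\sigma^2)$, where $\theta=(\mu,\sigma)$, and $g_\nu=\int g_\theta\,\mathrm{d}\nu$ for a finitely supported signed measure $\nu$. We have
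\begin{equation}\label{eq:lip}
\sigma\partial_\mu g_\theta=-\sigma g_\theta',\qquad \sigma\partial_\sigma g_\theta=\sigma^2g_\theta'',\qquad \|g_\theta-g_{\theta'}\|_1\le\sqrt2\,\dist(\theta,\theta').
\end{equation}
The inequality holds because $\E|xZ+y(Z^2-1)|\le\sqrt{x^2+2y^2}$ for $Z\sim\N(0,1)$. Call a subset of $\Hy$ \emph{sparse} if its points are at pairwise distance at least $\delta$.

Every point of $\Hy$ is at distance less than $1$ from the net $V=\{(j2^m,2^m):j,m\in\Z\}$. We measure the size of $\nu$ near $v\in V$ by the seminorm
\[
D_v(\nu)=\sup\Big\{\int f\,\mathrm{d}\nu: f\text{ is $1$-Lipschitz and vanishes outside }B(v,2)\Big\}.
\]
Each $v=(\mu_v,\sigma_v)\in V$ will be given a sign $s_v=\pm1$. The \emph{coordinates of $\theta=(\mu,\sigma)$ relative to $v$} are
\[
u=\frac{s_v(\mu-\mu_v)}{\sqrt M\sigma_v},\qquad \bar\sigma=\frac{\sigma}{\sigma_v},\qquad\text{and we put}\qquad \Lambda_v(\theta)=\bar\sigma+\frac1{\bar\sigma}+|u|.
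\]
The function $\log\Lambda_v$ is $2$-Lipschitz. The \emph{neighborhood} of $v$ is $\Omega_v=\{\Lambda_v\le2R\}$. By comparing areas, a sparse subset of $\Omega_v$ has $O(\sqrt M/\delta^2)\le M/2$ points. The \emph{shadow} of $v$ is the set where $1/4\le u\le7/4$ and $\bar\sigma\le200/R$. For $v,v'\in V$ and $\Lambda=\Lambda_v(v')$, define
\begin{equation}\label{eq:kernel}
\begin{split}
K(v,v')={}&h^{-4M}\Lambda^{-M}\,\1{\Lambda\ge R/100}+h^{-4M}e^{-M/h}\,\1{\Lambda\le200R}\\
&+h^{-6M}\,\1{v'\text{ is in the shadow of }v}.
\end{split}
\end{equation}

Our main technical theorem bounds the error at $v$ in terms of the errors elsewhere. It needs separation only inside $\Omega_v$, which is what makes an efficient search possible.

\begin{theorem}[Local refinement]\label{thm:local}
Let $v\in V$, and let $\pi,\pi'$ be finitely supported probability measures on $\Hy$, each of which has sparse support inside $\Omega_v$. If the distribution functions of $g_\pi$ and $g_{\pi'}$ differ by at most $\eta$ everywhere, then for either choice of $s_v$,
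\[
D_v(\pi-\pi')\le h^{-5M}\eta+\sum_{v'\in V}K(v,v')\,D_{v'}(\pi-\pi').
\]
\end{theorem}

Some entries of $K$ are large. Nevertheless, suitable signs make $K$ a contraction. Let $V_0\subset V$ have $N$ points. For an interval $I$, let $n(I)$ be the number of $v\in V_0$ with $\mu_v\in I$. Let $I_v$ be the closed interval with center $\mu_v$ and length $4\sqrt M\sigma_v$. Of its two open halves, let $J_v$ be one with the smaller count, so that $n(J_v)\le n(I_v)/2$. We choose $s_v$ so that $J_v$ is the half $0<u<2$.

\begin{lemma}\label{lem:contraction}
With these signs, there is a function $W:V_0\to[1,N^a]$ such that, for every $v'\in V_0$,
\[
\sum_{v\in V_0}K(v,v')\,W(v)^{-M}\le\tfrac14W(v')^{-M}.
\]
\end{lemma}

\begin{proof}
Define $W(v)=\max_{I\supseteq I_v}n(I)^a(|I_v|/|I|)^{1/2}$, the maximum being over closed intervals. It lies in $[1,N^a]$. Fix $v'$, and let $I$ attain the maximum for $v'$. Let $(u,\bar\sigma)$ be the coordinates of $v'$ relative to $v$, and $\Lambda=\Lambda_v(v')$. The convex hull of $I\cup I_v$ has length at most $|I|+(1+|u|)|I_v|$. Using it in the definition of $W(v)$ gives
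\begin{equation}\label{eq:ratio}
\frac{W(v')}{W(v)}\le\Big(\bar\sigma+(1+|u|)\frac{|I_{v'}|}{|I|}\Big)^{1/2}\le(2\Lambda)^{1/2}.
\end{equation}
We must bound $\sum_vK(v,v')(W(v')/W(v))^M$. At most $C\sqrt Mx^2$ points $v\in V$ have $\Lambda\le x$. So the first two terms of~\eqref{eq:kernel} contribute at most
\[
C\sqrt MR^2\Big[\big(h^{-4}\sqrt{200/R}\big)^M+\big(h^{-4}e^{-1/h}\sqrt{400R}\big)^M\Big].
\]
For the third term, consider the points $v$ whose shadow contains $v'$. There are at most $4\sqrt M$ of them for each value of $\sigma_v$. For each of them, $J_v$ contains all points at distance less than $|I_v|/16$ from $\mu_{v'}$.

If $|I|\ge|I_v|/20$, then~\eqref{eq:ratio} gives $W(v')/W(v)\le(56\bar\sigma)^{1/2}$. Since $\bar\sigma\le200/R$, these points contribute at most $C\sqrt M(Ch^{-6}R^{-1/2})^M$.

If $|I|<|I_v|/20$, then $I\subset J_v$, so $n(I_v)\ge2n(I)$. Likewise, if $v_1,v_2$ are two such points and $\sigma_{v_2}\ge32\sigma_{v_1}$, then $I_{v_1}\subset J_{v_2}$, so $n(I_{v_2})\ge2n(I_{v_1})$. Hence, for each $j\ge1$, the points with $2^j\le n(I_v)/n(I)<2^{j+1}$ have at most five different widths. They satisfy $W(v')/W(v)\le(n(I)/n(I_v))^a\le2^{-ja}$. Their total contribution is at most $C\sqrt M(h^{-6}2^{-a})^M$.

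By the choice of $R$ and $a$, each of these bounds is at most $C\sqrt MR^2\,2^{-M}$. Their sum is below $1/4$.
\end{proof}

We now prove the main theorem, assuming Theorem~\ref{thm:local}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm discretizes $\Hy$ and then shrinks a polytope of mixing measures around the true one.

\paragraph{Finding a grid.} Draw $n_0=O(w^{-1}\log(1/w))$ samples. With probability $0.99$, for every component $(\mu,\sigma)$ there are samples $x\in[\mu,\mu+0.1\sigma]$ and $x'\in[\mu+\sigma,\mu+1.1\sigma]$. The component is then within distance $1$ of $(x,x'-x)$. Call all points $(x,x'-x)$ with samples $x<x'$ \emph{centers}. Let $V_0$ consist of the points of $V$ within distance $3$ of a center, so that $N=|V_0|=O(n_0^2)$. Set
\[
\tau=\frac{\eps w\delta}{32},\qquad \eta=\frac{\tau h^{5M}}{20N^{aM+1}}.
\]
Let $\G$ be an $\eta$-net of the union of the unit balls around the centers, of size $O(n_0^2/\eta^2)$. For $v\notin V_0$, the seminorm $D_v$ vanishes on measures supported on $\G$.

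Let $\pi$ be the true mixing measure with each atom moved to a nearest point of $\G$. By~\eqref{eq:lip}, $\pi$ has sparse support and $\dTV(g_\pi,P)\le\eta$. Draw $O(1/\eta^2)$ further samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $0.99$ their empirical distribution function $\hat F$ is uniformly within $\eta$ of that of $P$. Let $\K_0$ be the set of probability measures $\pi'$ on $\G$ for which the distribution function of $g_{\pi'}$ is uniformly within $2\eta$ of $\hat F$. This needs to be checked only at the jumps of $\hat F$, so $\K_0$ is a polytope. It contains $\pi$.

\paragraph{Refining.} For $v\in V_0$, define
\[
r_0(v)=2,\qquad r_{i+1}(v)=4h^{-5M}\eta+2\sum_{v'\in V_0}K(v,v')\,r_i(v').
\]
We construct polytopes $\K_0\supseteq\K_1\supseteq\cdots$ such that
\begin{equation}\label{eq:invariant}
\pi\in\K_i,\qquad\text{and}\qquad D_v(\pi-\pi')\le2r_i(v)\quad\text{for all }\pi'\in\K_i,\ v\in V_0.
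\end{equation}
This holds for $i=0$. Given $\K_i$, find for each $v\in V_0$ a measure $\pi_v\in\K_i$ whose support inside $\Omega_v$ is sparse. To do so, try every sparse subset of $\G\cap\Omega_v$ and solve a linear program. The search succeeds because $\pi$ is a solution. Theorem~\ref{thm:local} gives $D_v(\pi-\pi_v)\le r_{i+1}(v)$. Therefore
\[
\K_{i+1}=\{\pi'\in\K_i: D_v(\pi'-\pi_v)\le r_{i+1}(v)\text{ for all }v\in V_0\}
\]
satisfies~\eqref{eq:invariant}.

Let $\Phi_i=\sum_vr_i(v)W(v)^{-M}$. Then $\Phi_0\le2N$, and Lemma~\ref{lem:contraction} gives $\Phi_{i+1}\le4Nh^{-5M}\eta+\Phi_i/2$. After $T=\lceil\log_2(1/\eta)\rceil$ rounds, $\Phi_T\le10Nh^{-5M}\eta$. Hence $2r_T(v)\le2N^{aM}\Phi_T\le\tau$ for every $v$.

\paragraph{Reading off the components.} Take any $\pi'\in\K_T$. For $\theta\in\G$, let
\[
m(\theta)=\int\big(\delta/8-\dist(\theta,\cdot)\big)_+\,\mathrm{d}\pi'.
\]
This is within $\tau$ of the same integral against $\pi$. So each atom of $\pi$ has $m>\tau$, and each point with $m>\tau$ is within $\delta/8$ of an atom. These points form one cluster for each atom, and two of them lie in the same cluster exactly when their distance is at most $\delta/4$. In each cluster, output a maximizer $\hat\theta$ of $m$, with weight $8m(\hat\theta)/\delta$. The point $\hat\theta$ is within $2\tau/w$ of its atom, and the weight is correct up to $8\tau/\delta$. By~\eqref{eq:lip}, the accuracy is at most $\eps$.

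\paragraph{Runtime.} We have $1/\eta=w^{-O(M)}/\eps$, which gives the sample bound. On measures supported on $\G$, $D_v$ is the value of a linear program in the values of $f$, with constraints $|f(\theta)-f(\theta')|\le\dist(\theta,\theta')$ and $|f(\theta)|\le(2-\dist(v,\theta))_+$. By duality, each $\K_i$ is a projection of a polyhedron of size $\poly(1/\eta)$. Its coefficients can be rounded to $O(\log(1/\eta))$ bits if the bounds on the distribution function and on $D_v$ are relaxed by $\eta$, which changes only constants above. Each round solves at most $N(|\G|+1)^M$ linear programs. The total time is $(1/\eta)^{O(M)}$.
\end{proof}

\section{Solve the Local Problem using Complex Frequencies}\label{sec:local}

We turn to Theorem~\ref{thm:local}. After an affine change of variable, we may assume that $v=(0,1)$ and $s_v=1$. Then $u=\mu/\sqrt M$ and $\bar\sigma=\sigma$, and we drop the subscripts of $\Lambda_v$ and $\Omega_v$.

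For a function $U$ on $\Hy$, let $\|U\|_{v'}=\sup_{B(v',2)}(|U|+|\nabla U|)$. Normalizing the functions $(2-\dist(v',\cdot))_+$ gives a partition of unity with bounded Lipschitz constants. Hence
\begin{equation}\label{eq:partition}
\Big|\int U\,\mathrm{d}\nu\Big|\le C\sum_{v'\in V}\|U\|_{v'}\,D_{v'}(\nu).
\end{equation}

Our tests are indexed by the disc $\D=\{\zeta\in\mathbb{C}:|\zeta-\zeta_1|\le h/2\}$, where $\zeta_1=1+ih$. Let $\kappa_\zeta(x)=g_{(0,h)}(\sqrt M\zeta-x)$, a Gaussian window multiplied by a complex exponential. With $t=\sigma^2+h^2$, define
\[
G_\theta(\zeta)=M^{-M/2}\int\kappa_\zeta\,g_\theta^{(M)}\,\mathrm{d}x=M^{-M/2}\,g^{(M)}_{(\mu,\sqrt t)}(\sqrt M\zeta).
\]
We also need a compactly supported version. Let $\chi$ be the convolution of the indicator of $\sqrt M[\frac58,\frac{11}8]$ with $M+2$ centered uniform densities, each on an interval of length $\sqrt M/(4M+8)$. This is the standard cutoff of~\cite[Section~1.4]{Hor83}. It equals $1$ on $\sqrt M[\frac34,\frac54]$, vanishes outside $\sqrt M[\frac12,\frac32]$, and satisfies $|\chi^{(l)}|\le(C\sqrt M)^l$ for $l\le M+1$. Put
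\[
\psi_\zeta=(-1)^MM^{-M/2}(\chi\kappa_\zeta)^{(M)},\qquad U_\zeta(\theta)=\int\psi_\zeta\,g_\theta\,\mathrm{d}x=M^{-M/2}\int\chi\kappa_\zeta\,g_\theta^{(M)}\,\mathrm{d}x .
\]
The following estimates are proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:test}
For every $\zeta\in\D$ and every $v'\in V$, with coordinates $(u,\sigma)$:
\begin{enumerate}
\item[(i)] $\|\psi_\zeta'\|_1\le h^{-2M}$ and $\|U_\zeta\|_{v'}\le h^{-2M}$;
\item[(ii)] $\|U_\zeta-G_\cdot(\zeta)\|_{v'}\le e^{-M/h}$;
\item[(iii)] if $\sigma\ge1$ or $u\notin[\frac14,\frac74]$, then $\|U_\zeta\|_{v'}\le(C/\Lambda(v'))^M$, with $C$ independent of $h$.
\end{enumerate}
Moreover, $|G_\theta(\zeta_1)|\ge h^{2M}$ for all $\theta\in B(v,3)$.
\end{lemma}

The heart of the proof is that separated components in $\Omega$ cannot cancel on all of $\D$.

\begin{lemma}[No cancellation]\label{lem:nc}
If $\nu$ is a signed measure supported on the union of two sparse subsets of $\Omega$, then
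\[
\max_{\zeta\in\D}\Big|\int G_\theta(\zeta)\,\mathrm{d}\nu(\theta)\Big|\ge h^{3M}D_v(\nu).
\]
\end{lemma}

To prove it, we index components by $p=(u,t)$, which for $\theta\in\Omega$ lies in the rectangle $\mathcal R=[-2R,2R]\times[h^2,4R^2+1]$. In the next claim and in the proof of Lemma~\ref{lem:nc}, constants may depend on $h$, but not on $M$ or $\delta$. On $\Omega$ we have
\begin{equation}\label{eq:dist}
\dist(\theta,\theta')\le C\big(\sqrt M|u-u'|+|t-t'|\big).
\end{equation}
The claim, also proved in Appendix~\ref{sec:deferred}, says that the logarithmic derivative of $G_p$ at a single point determines $p$.

\begin{claim}\label{claim:phase}
We can write $G_p(\zeta)=\exp(M\varphi(p,\zeta))$, where $\varphi$ is holomorphic in $\zeta$ and its derivatives of orders $1$, $2$ and $3$ are bounded by $C$ on $\mathcal R\times\D$. The function $\ell=\partial_\zeta\varphi$ satisfies $|\ell(p,\zeta)-\ell(p',\zeta)|\ge c|p-p'|$ there.
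\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:nc}]
Write $\nu=\sum_ja_j\delta_{p_j}$, with at most $M$ distinct atoms, and assume $D_v(\nu)>0$. Set
\[
L=M^{1/100},\qquad r=M^{-1/50}.
\]
By the choice of $M$, we may assume that $L$ exceeds any given constant multiple of $\delta^{-2}$ and of $\delta^{-1}\log M$.

\paragraph{Blocks.} Atoms from the two sparse sets may be arbitrarily close, so we treat close pairs as units. Two atoms with $|p-p'|\le M^{-2}$ form a \emph{block}, and every other atom is a block by itself. By~\eqref{eq:dist} and sparseness, the blocks are disjoint. For a block $b$, let $p_b=p$ be its first atom. Its \emph{size} is $\alpha_b=|a|$ if it is a single atom with coefficient $a$, and $\alpha_b=|a+a'|+|a'||p-p'|$ if it is a pair with coefficients $a,a'$.

A block contributes at most $C\sqrt M\alpha_b$ to an integral in the definition of $D_v$. So some block with $p_b$ in $B(v,3)$ has $\alpha_b\ge M^{-2}D_v(\nu)$. Within a block,
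\begin{equation}\label{eq:tight}
|G_{p'}(\zeta)/G_p(\zeta)-1|\le CM|p-p'|,
\end{equation}
so the block contributes at most $CM\alpha_b|G_{p_b}(\zeta)|$ to $\int G_p(\zeta)\,\mathrm{d}\nu$.

\paragraph{Choosing the point.} For a large constant $C_1$, let $(b_0,\zeta_0)$ maximize
\[
H_b(\zeta)=\tfrac1M\log\alpha_b+\Re\varphi(p_b,\zeta)-C_1|\zeta-\zeta_1|^2
\]
over blocks $b$ and $\zeta\in\D$. Since $\varphi$ has bounded gradient, $|\zeta_0-\zeta_1|\le h/4$. Put $p_0=p_{b_0}$ and
\[
A=\alpha_{b_0}|G_{p_0}(\zeta_0)|,\qquad \lambda(p)=\sqrt M\big(\ell(p,\zeta_0)-\ell(p_0,\zeta_0)\big).
\]
Comparing with $\zeta_1$ and using the last part of Lemma~\ref{lem:test}, we get
\begin{equation}\label{eq:A}
A\ge M^{-2}h^{2M}D_v(\nu).
\end{equation}
The gradient of $H_{b_0}$ vanishes at $\zeta_0$, so that of $H_b$ has length $|\lambda(p_b)|/\sqrt M$. A short step along this gradient stays in $\D$ and increases $H_b$ by $c|\lambda(p_b)|^2/M$, because the Hessian is bounded. The result cannot exceed $H_{b_0}(\zeta_0)$. Therefore
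\begin{equation}\label{eq:decay}
\alpha_b|G_{p_b}(\zeta_0)|\le A\,e^{-c|\lambda(p_b)|^2}\qquad\text{for every block }b.
\end{equation}

\paragraph{Few frequencies are small.} Let $\lambda_j=\lambda(p_j)$. By Claim~\ref{claim:phase}, $|\lambda_j-\lambda_{j'}|$ is comparable to $\sqrt M|p_j-p_{j'}|$. By~\eqref{eq:dist}, each $\lambda_j$ has at most one other $\lambda_{j'}$ within distance $c\delta$. Two atoms with $|\lambda_j-\lambda_{j'}|\le r$ form a \emph{group}, and every other atom is a group by itself. The groups are disjoint, and each block lies in one group.

A group and its atoms are \emph{near} if one of its atoms has $|\lambda_j|\le L$. Near atoms satisfy $|p_j-p_0|\le CL/\sqrt M$. Their values of $t$ therefore differ by much less than $\delta$, and their means lie in an interval of length $CL$. By~\eqref{eq:dist}, the number $m$ of near atoms satisfies
\[
m\le CL/\delta\le M^{1/50}.
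\]

\paragraph{An approximate exponential sum.} Let $c_j=a_jG_{p_j}(\zeta_0)$. With $\zeta=\zeta_0+y/\sqrt M$, write
\[
f(y)\coloneqq\frac{G_{p_0}(\zeta_0)}{G_{p_0}(\zeta)}\int G_p(\zeta)\,\mathrm{d}\nu=\sum_jc_j\,e^{\lambda_jy+E_j(y)}.
\]
Here $E_j$ is the remainder after the linear Taylor term of $M(\varphi(p_j,\zeta)-\varphi(p_0,\zeta))$. Thus $|E_j(y)|\le C|p_j-p_0||y|^2$ and $|E_j(y)-E_{j'}(y)|\le C|p_j-p_{j'}||y|^2$. For near atoms and $|y|\le M^{1/5}$, these bounds are at most $1$ and $|\lambda_j-\lambda_{j'}|$, respectively. By Cauchy's estimate, $e^{E_j(y)}=1+\sum_{l\ge1}e_{jl}y^l$, where
\begin{equation}\label{eq:coeff}
|e_{jl}|\le3M^{-l/5},\qquad |e_{jl}-e_{j'l}|\le3M^{-l/5}|\lambda_j-\lambda_{j'}|.
\end{equation}
For a polynomial $\phi$, a near atom $j$ contributes
\begin{equation}\label{eq:response}
c_j\phi(\lambda_j)+c_jY_j,\qquad\text{where }Y_j=\sum_{l\ge1}e_{jl}\,\phi^{(l)}(\lambda_j),
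\end{equation}
to $(\phi(\partial_y)f)(0)$. We call $c_j\phi(\lambda_j)$ the main term and $c_jY_j$ the error term.

\paragraph{Isolating one group.} For a near group $\Gamma$, define $\beta_\Gamma=|c_j|$ if $\Gamma=\{j\}$, and $\beta_\Gamma=|c_j+c_{j'}|+|c_{j'}||\lambda_j-\lambda_{j'}|$ if $\Gamma=\{j,j'\}$. A group that is a block is ordered as that block. Let $q_\Gamma(\lambda)$ be the product of $\lambda-\lambda_i$ over the near atoms $i\notin\Gamma$, and let $Q_\Gamma=|q_\Gamma(\lambda_j)|$.

Let $S_\Gamma$ be the $(r/2)$-neighborhood of the convex hull of the frequencies of $\Gamma$. On $S_\Gamma$, $|q_\Gamma|$ is within a constant factor of $Q_\Gamma$. Indeed, at most one factor changes by a ratio in $[\frac12,\frac32]$, the others change by $1\pm Cr/\delta$, and $mr/\delta\le C/(L\delta^2)$ is small.

Choose $\Gamma_*$ to maximize $\beta_\Gamma Q_\Gamma$, and call the maximum $Z$. The group $\Gamma_0$ that contains $b_0$ has $\beta_{\Gamma_0}\ge M^{-2}A$. This is clear if $\Gamma_0$ is one atom. If it consists of two blocks, then $\beta_{\Gamma_0}\ge|\lambda_j-\lambda_{j'}|\max\{|c_j|,|c_{j'}|\}\ge cM^{-3/2}A$. If it is one block of two atoms, then~\eqref{eq:tight} gives $A\le C\sqrt M\beta_{\Gamma_0}$. Hence
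\begin{equation}\label{eq:Z}
Z\ge M^{-2}r^mA.
\end{equation}

Let $j$ be the first atom of $\Gamma_*$. We take $\phi$ to be $q_{\Gamma_*}$ or $(\lambda-\lambda_j)q_{\Gamma_*}$. In both cases, the main terms of all other near groups vanish. Let $X_1$ and $X_2$ be the moduli of the sum of the main terms of $\Gamma_*$ for the two choices. If $\Gamma_*$ is one atom, then $X_1=Z$. Otherwise, since $|q_{\Gamma_*}'|\le CQ_{\Gamma_*}/r$ between $\lambda_j$ and $\lambda_{j'}$,
\[
X_2\ge c\,Q_{\Gamma_*}|c_{j'}||\lambda_j-\lambda_{j'}|,\qquad X_1\ge Q_{\Gamma_*}|c_j+c_{j'}|-CX_2/r .
\]
So for one of the two choices, which we now fix, the main terms sum to at least $crZ$ in modulus.

\paragraph{The remaining terms.} For every near group $\Gamma$, we have $|\phi|\le CLr^{-2}Q_\Gamma$ on $S_\Gamma$. Indeed, $\phi/q_\Gamma$ has a numerator of modulus $O(L)$ there, and at most two linear factors in its denominator, each of modulus at least $r/2$. Since $\deg\phi\le m$, Cauchy's estimate gives $|\phi^{(l)}|\le CLr^{-2}Q_\Gamma(2m/r)^l$ on the convex hull. By~\eqref{eq:coeff}, both $|Y_j|$ and, for a pair, $|Y_j-Y_{j'}|/|\lambda_j-\lambda_{j'}|$ are at most
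\[
CLr^{-2}Q_\Gamma\sum_{l\ge1}M^{-l/5}(2m/r)^{l+1}\le CLm^2r^{-4}M^{-1/5}Q_\Gamma .
\]
The error terms of $\Gamma$ sum to at most $\beta_\Gamma$ times this. Over all near groups they sum to at most $CLm^3r^{-4}M^{-1/5}Z\le CM^{-3/100}\,rZ$.

The polynomial $\phi$ is monic, and its roots have modulus at most $2L$. So every holomorphic function $f_1$ satisfies
\begin{equation}\label{eq:cauchy}
|(\phi(\partial_y)f_1)(0)|\le(3Lm\sqrt M)^m\sup_{|y|\le M^{-1/2}}|f_1|\le M^m\sup_{|y|\le M^{-1/2}}|f_1| .
\end{equation}
On this disc, each $|G_p(\zeta)|$ is within a constant factor of $|G_p(\zeta_0)|$. By~\eqref{eq:decay}, the blocks that are not near contribute at most $CM^{m+2}Ae^{-cL^2}$ to $(\phi(\partial_y)f)(0)$. This is negligible compared with $rZ$, by~\eqref{eq:Z} and because $L^2$ exceeds any given multiple of $m\log M$.

Altogether $|(\phi(\partial_y)f)(0)|\ge crZ$. By~\eqref{eq:cauchy} and~\eqref{eq:Z}, $|\int G_p(\zeta)\,\mathrm{d}\nu|\ge M^{-2m-3}A$ for some $\zeta\in\D$. Since $m\le M^{1/50}$, the lemma follows from~\eqref{eq:A}.
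\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\nu=\pi-\pi'$ and $\xi=\min\{1,(2-\Lambda/R)_+\}$. The function $\xi$ is $4$-Lipschitz, vanishes outside $\Omega$, and equals $1$ on $B(v,2)$. Lemma~\ref{lem:nc}, applied to $\xi\nu$, gives a point $\zeta$ with
\[
h^{3M}D_v(\nu)\le\Big|\int U_\zeta\,\mathrm{d}\nu\Big|+\Big|\int\xi\,(G_\cdot(\zeta)-U_\zeta)\,\mathrm{d}\nu\Big|+\Big|\int(1-\xi)U_\zeta\,\mathrm{d}\nu\Big|.
\]
The first integral equals $\int\psi_\zeta g_\nu$. Integrating by parts, it is at most $\|\psi_\zeta'\|_1\eta\le h^{-2M}\eta$. We apply~\eqref{eq:partition} to the other two.

In the second integral, only points $v'$ with $\Lambda(v')\le2e^4R\le200R$ appear, and Lemma~\ref{lem:test}(ii) applies to them. In the third, only points with $\Lambda(v')\ge e^{-4}R\ge R/100$ appear. Each of these either satisfies the hypothesis of Lemma~\ref{lem:test}(iii) or lies in the shadow of $v$, where we use Lemma~\ref{lem:test}(i). Dividing by $h^{3M}$, and absorbing constants into $h^{-M}$, gives the three terms of~\eqref{eq:kernel}.
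\end{proof}

\appendix

\section{Pseudocode of the Algorithm}\label{sec:pseudocode}

The notation is that of Section~\ref{sec:learning}.

\begin{algorithm2e}[H]
\caption{Learning Univariate Gaussian Mixtures by Local Refinement}\label{algo}
\KwIn{Samples from $P$, and parameters $\Delta,w,\eps$.}
\KwOut{Weighted Gaussians, one for each component of $P$.}
Draw $n_0$ samples, and construct $V_0$ and $\G$\;
For each $v\in V_0$, choose $s_v$ to point to the lighter half of $I_v$\;
Draw $O(1/\eta^2)$ samples, and construct $\K_0$\;
\For{$i=0,\dots,T-1$}{
  \For{$v\in V_0$}{
    Search over sparse $S\subseteq\G\cap\Omega_v$ for some $\pi_v\in\K_i$ that vanishes on $\Omega_v\setminus S$\;
  }
  $\K_{i+1}\gets\{\pi'\in\K_i:D_v(\pi'-\pi_v)\le r_{i+1}(v)\text{ for all }v\in V_0\}$\;
}
Take $\pi'\in\K_T$, compute $m(\cdot)$, and cluster the set $\{m>\tau\}$\;
\Return a maximizer $\hat\theta$ of $m$ in each cluster, with weight $8m(\hat\theta)/\delta$\;
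\end{algorithm2e}

\section{Deferred Proofs from Section~\ref{sec:local}}\label{sec:deferred}

Let $\sqrt Mx_1,\dots,\sqrt Mx_M$ be the zeros of the monic Hermite polynomial $\mathrm{He}_M$. They are real. By Rodrigues' formula,
\begin{equation}\label{eq:hermite}
G_\theta(\zeta)=(-1)^Mg_{(0,1)}(0)\;t^{-(M+1)/2}\,e^{-M\omega^2/2}\prod_{l=1}^M(\omega-x_l),\qquad \omega=\frac{\zeta-u}{\sqrt t}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Here $C$ does not depend on $h$. Cauchy's estimate on a circle of radius $\sigma\sqrt M$ gives, for complex $y$ and $l\le M+2$,
\begin{equation}\label{eq:deriv}
|g_{(0,\sigma)}^{(l)}(y)|\le\frac{C^M}{\sigma}\Big(\frac{\sqrt M}\sigma\Big)^l\exp\Big(\frac{(\Im y)^2}{\sigma^2}-\frac{(\Re y)^2}{4\sigma^2}\Big).
\end{equation}
For $\kappa_\zeta$, we take $\sigma=h$ and have $(\Im y)^2/h^2\le9M/4$. By~\eqref{eq:lip}, for any bounded $\psi$ the function $\theta\mapsto\int\psi g_\theta$ has $\|\cdot\|_{v'}\le3\|\psi\|_\infty$.

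Leibniz's rule now gives $\|\psi_\zeta\|_\infty+\|\psi_\zeta'\|_1\le C^Mh^{-M-2}$, which proves (i). On the support of $1-\chi$ we have $|x-\sqrt M\Re\zeta|\ge\sqrt M/8$. So
\[
M^{-M/2}\|((1-\chi)\kappa_\zeta)^{(M)}\|_\infty\le C^Mh^{-M-1}e^{-M/(256h^2)},
\]
which proves (ii).

For (iii), we use the second formula for $U_\zeta$ and the bound $\|\kappa_\zeta\|_1\le e^{9M/8}$. Let $\theta\in B(v',2)$ have coordinates $(u,\sigma)$, and let $x$ be the distance from $u$ to $[\frac12,\frac32]$. By~\eqref{eq:lip} and~\eqref{eq:deriv},
\[
|U_\zeta(\theta)|+|\nabla U_\zeta(\theta)|\le C^M\sigma^{-M-1}e^{-Mx^2/(4\sigma^2)}\le C^M\sigma^{-M-1}(1+x/\sigma)^{-4M}.
\]
If $v'$ has width at least $1$, then $\sigma\ge e^{-2}$, and this is at most $C^M(\sigma+x)^{-M}$. Otherwise $\sigma\le e^2$ and $x\ge c(1+|u|)$, and it is at most $C^M(\sigma/(1+|u|))^M$. Both bounds are at most $(C/\Lambda(v'))^M$.

Finally, let $\theta\in B(v,3)$ and $\zeta=\zeta_1$. Then $t$, $1/t$ and $|\omega|$ are at most $C$, and $|\omega-x_l|\ge\Im\omega\ge h/C$. So~\eqref{eq:hermite} gives $|G_\theta(\zeta_1)|\ge(h/C)^M\ge h^{2M}$.
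\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:phase}]
As $(p,\zeta)$ ranges over $\mathcal R\times\D$, the point $\omega$ stays in a fixed compact subset of the upper half-plane. By~\eqref{eq:hermite}, we may take
\[
\varphi=\mathrm{const}-\frac{M+1}{2M}\log t-\frac{\omega^2}2+\frac1M\sum_l\log(\omega-x_l),
\]
and the bounds on its derivatives follow. Moreover, $\ell=t^{-1/2}(S_M(\omega)-\omega)$, where $S_M(\omega)=\frac1M\sum_l(\omega-x_l)^{-1}$.

The uniform distribution on $x_1,\dots,x_M$ converges weakly to the semicircle law on $[-2,2]$; see, for example,~\cite{KM16}. Hence $S_M$ converges, together with its derivative and uniformly on compact subsets of the upper half-plane, to the Stieltjes transform $S$ of this law. It satisfies $\Im S<0$ and $S+1/S=\omega$.

The limit of $\ell$ is therefore $\ell_\infty=-1/(\sqrt t\,S(\omega))$. It satisfies $|\ell_\infty|\le C$, $|\Im\ell_\infty|\ge c$, and
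\[
u=\zeta+t\ell_\infty+1/\ell_\infty,\qquad\text{so that}\qquad t=-\frac{\Im(\zeta+1/\ell_\infty)}{\Im\ell_\infty}.
\]
For each $\zeta$, these formulas express $p$ as a $C$-Lipschitz function of $\ell_\infty$. This proves the lower bound for $\ell_\infty$. The $p$-gradient of $\ell-\ell_\infty$ tends to zero uniformly on the convex set $\mathcal R$, so the bound holds for $\ell$ once $M$ is large.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

Call two balanced mixtures $P,Q$ of $k$ Gaussians a \emph{$(\rho,\eta)$-hard pair} if both have overlap at most $\rho$, some component of $P$ has overlap at most $\rho$ with every component of $Q$, and $\dTV(P,Q)\le\eta$. A learner with accuracy below $(1-\rho)/2$ distinguishes $P$ from $Q$, so it needs $\Omega(1/\eta)$ samples. Appending independent standard Gaussian coordinates gives hard pairs in all higher dimensions.

\begin{theorem}\label{thm:lower}
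There is an absolute constant $c>0$ such that, for all large $k$, a $(\rho,\eta)$-hard pair exists in $\R^d$ in each of the following cases.
\begin{enumerate}
\item[(a)] $d=1$, $\rho=1-\Delta$ with $k^{-1/20}\le\Delta\le c$, and $\eta=k^{-c/\Delta^2}$.
\item[(b)] $d=2$, $(\log k)^{-c}\le\rho\le1/2$, and $\eta=k^{-c\log\log k/\log(1/\rho)}$.
\item[(c)] $d=2n-1$, $\rho=k^{-1+1/n+\gamma}$, and $\eta=\exp(-k^{\gamma/(4n^2)})$, for fixed $n\ge2$ and $0<\gamma<1/2$.
\end{enumerate}
\end{theorem}

It is enough to find an approximate linear relation among separated Gaussians.

\begin{lemma}\label{lem:pad}
Let $g_1,\dots,g_m$ be Gaussians with pairwise overlap at most $\rho$, where $m\le k/2$. If $\|\sum_ja_jg_j\|_1\le\eta$ for real numbers $a_j$ with $\max_j|a_j|=1$, then a $(\rho,\eta)$-hard pair exists.
\end{lemma}

\begin{proof}
We may assume $a_1=1$. Let $g_1',\dots,g_m'$ be the translates of $g_1,\dots,g_m$ by one very long vector. Let $H$ be a sum of $k-2m+1$ further Gaussians, far from each other and from all of these. Take $P$ and $Q$ proportional to
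\[
g_1+\sum_{j\ge2}\big((2+a_j)g_j+2g_j'\big)+H\qquad\text{and}\qquad g_1'+\sum_{j\ge2}\big(2g_j+(2+a_j)g_j'\big)+H .
\]
Each sum has $k$ terms with coefficients in $[1,3]$, and the two sums have the same mass. Their difference is $\sum_ja_jg_j-\sum_ja_jg_j'$. The component $g_1$ is absent from $Q$.
\end{proof}

For (a) and (b) we work on the torus. Let $\tilde g=\sum_{z\in\Z^d}g(\cdot-z)$. Fourier coefficients $\hat f(\xi)$ of periodic functions are indexed by $\xi\in2\pi\Z^d$. We return to $\R^d$ using the Gaussian truncation of~\cite{QGR+22}.

\begin{lemma}\label{lem:torus}
Let $d\le2$. Consider at most $k^{0.7}$ Gaussians $g_j$ with covariances $\preceq k^{-0.4}I$, such that all their integer translates have pairwise overlap at most $\rho$. Suppose that $f=\sum_ja_j\tilde g_j$ has $\max_j|a_j|\ge1$ and $\|f\|_{L^1([0,1]^d)}\le\eta$. Then a $(\rho+Ck^{-0.1},\,C\eta+e^{-k^{0.15}})$-hard pair exists.
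\end{lemma}

\begin{proof}
The function $f(x)e^{-|x|^2/2}$ has $L^1(\R^d)$ norm at most $C\eta$. A term $g=\N(\mu,\Sigma)$ of $f$ becomes a Gaussian density $g^\sharp$, multiplied by a factor between $\frac12e^{-|\mu|^2/2}$ and $e^{-|\mu|^2/4}$. Keep the $O(k^{0.9})$ terms with $|\mu|\le k^{0.1}$. If $A=\max_j|a_j|$, the largest coefficient kept is at least $cA$, and the discarded coefficients sum to at most $CAk^{0.7}e^{-k^{0.2}/8}$.

In coordinates $y$ in which $g$ is standard, $g^\sharp$ is proportional to $g\cdot\exp(-\mu^\top\Sigma^{1/2}y-y^\top\Sigma y/2)$. So $\dTV(g,g^\sharp)\le Ck^{-0.1}$ for the terms that we keep. Normalize and apply Lemma~\ref{lem:pad}.
\end{proof}

\subsection{The Line}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\delta=6\Delta$ and $\|f\|_t=\sum_\xi|\hat f(\xi)|e^{t\xi^2/2}$. Fix an integer $n$, let $t=(n\delta)^{-2}$, and let $f$ be real with $\|f\|_{2t}<\infty$. Define $q$ by $\hat q(\xi)=\hat f(\xi)e^{t\xi^2/2}$, and put
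\[
S_nf=\frac1n\sum_{j=0}^{n-1}q(j/n)\,\tilde g_{(j/n,\sqrt t)},\qquad\text{so that}\qquad \widehat{S_nf}(\xi)=e^{-t\xi^2/2}\sum_{l\in\Z}\hat q(\xi+2\pi nl).
\]
The term $l=0$ is $\hat f(\xi)$. Using $\xi^2/2+(\xi+x)^2/4\ge x^2/6$, we obtain
\[
\|f-S_nf\|_{t/2}\le\sum_\xi|\hat f(\xi)|e^{t\xi^2/2}\sum_{l\ne0}e^{-t(\xi+2\pi nl)^2/4}\le\|f\|_{2t}\sum_{l\ne0}e^{-(2\pi l)^2/(6\delta^2)}\le e^{-1/\delta^2}\|f\|_{2t}.
\]
Doubling $n$ divides $t$ by $4$, so this estimate can be iterated. Let $n_i=2^{i-1}\lceil k^{1/4}\rceil$ and $t_i=(n_i\delta)^{-2}$. Start from $f_0=\tilde g_{(0,2\sqrt{t_1})}$, which has $\|f_0\|_{2t_1}\le Ck^{1/4}$, and set $f_i=f_{i-1}-S_{n_i}f_{i-1}$. After $J=\lfloor\frac14\log_2k\rfloor$ steps,
\[
\|f_J\|_\infty\le Ck^{1/4}e^{-J/\delta^2}\le k^{-c/\Delta^2}.
\]
The function $f_J$ is a combination of $O(\sqrt k)$ periodized Gaussians of standard deviation at most $k^{-0.2}$, and $f_0$ has coefficient $1$. Two of these Gaussians from the same step are at TV distance at least $\delta/3=2\Delta$. Two from different steps have standard deviations in ratio at least $2$, so they are at TV distance at least $1/4$. Lemma~\ref{lem:torus} completes the proof.
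\end{proof}

\subsection{The Plane}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Say that two Gaussians \emph{conflict} if their overlap exceeds $\rho/2$, and let $K=8/\rho^2$. The overlap is at most
\[
\int\sqrt{gg'}=\frac{(\det\Sigma\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}}\exp\Big(-\tfrac18(\mu-\mu')^\top\bar\Sigma^{-1}(\mu-\mu')\Big),\qquad\bar\Sigma=\frac{\Sigma+\Sigma'}2 .
\]
So conflicting Gaussians satisfy
\begin{equation}\label{eq:conflict}
K^{-2}\Sigma\preceq\Sigma'\preceq K^2\Sigma,\qquad |\Sigma^{-1/2}(\mu-\mu')|\le2K^2.
\end{equation}
We now use the Hilbert norms $\|f\|_t^2=\sum_\xi|\hat f(\xi)|^2e^{t|\xi|^2}$.

\paragraph{Representing a function by needles.} Fix $b\le a\le k^{-0.2}$. For $p=(x,\theta)$, the \emph{needle} $g_p$ is the Gaussian with mean $x$, standard deviation $a$ in direction $\theta$, and standard deviation $b$ across it. Let $\Sigma_\theta$ be its covariance, and let $\mathrm{d}p$ be the uniform probability measure on positions in the torus and on directions. We have
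\[
m(\xi)\coloneqq\E_\theta\,e^{-\xi^\top\Sigma_\theta\xi}\ge\frac{c\,e^{-b^2|\xi|^2}}{1+a|\xi|}.
\]
Given a real function $f$, let $q_\theta$ have Fourier coefficients $\hat f(\xi)e^{-\xi^\top\Sigma_\theta\xi/2}/m(\xi)$, and put $H(p)=q_\theta(x)\tilde g_p$. Then $\int H(p)\,\mathrm{d}p=f$. By Parseval's identity and Poisson summation,
\[
\int q_\theta(x)^2\,\mathrm{d}p=\sum_\xi\frac{|\hat f(\xi)|^2}{m(\xi)}\le\frac{Ca}b\|f\|_{2b^2}^2,\qquad \|\tilde g_p\|_{b^2/2}^2\le\sum_\xi e^{-\xi^\top\Sigma_\theta\xi/2}\le\frac C{ab}.
\]
Hence $\int\|H(p)\|^2_{b^2/2}\,\mathrm{d}p\le Cb^{-2}\|f\|^2_{2b^2}$.

\paragraph{Sampling needles without conflicts.} Let $N(p)$ be the set of $p'$ such that some integer translate of $g_{p'}$ conflicts with $g_p$. Suppose that $N(p)$ and $N(p')$ meet. Applying~\eqref{eq:conflict} twice confines $x'$ to an ellipse of area $CK^6ab$, and gives $|\sin(\theta-\theta')|\le K^2b/a$. So these $p'$ form a set of measure at most $1/\lambda\coloneqq CK^8b^2$, and this set contains $N(p)$.

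Take a Poisson process of intensity $\lambda\,\mathrm{d}p$, and keep each point $p$ for which $N(p)$ contains no other point (Mat\'ern thinning). A point at $p$ is kept with probability $s(p)\ge1/e$. Let $X$ be the sum of $H(p)/(\lambda s(p))$ over the points that are kept. By the Mecke formulas~\cite[Chapter~4]{LP17}, $\E X=f$ and
\[
\E\|X-f\|^2=\int\frac{\|H(p)\|^2}{\lambda s(p)}\,\mathrm{d}p+\iint\langle H(p),H(p')\rangle\Big(\frac{s(p,p')}{s(p)s(p')}-1\Big)\mathrm{d}p\,\mathrm{d}p',
\]
where $s(p,p')$ is the probability that points at $p$ and $p'$ are both kept. The last factor has modulus at most $e^2$, and it vanishes unless $N(p)$ meets $N(p')$. Therefore
\[
\E\|X-f\|^2_{b^2/2}\le\frac C\lambda\int\|H(p)\|^2_{b^2/2}\,\mathrm{d}p\le CK^8\|f\|^2_{2b^2}.
\]
This bound does not depend on the length $a$.

\paragraph{Averaging over lengths.} Let $b\in[k^{-0.3},k^{-0.25}]$. Choose $\Omega(\log k/\log K)$ lengths $a\in[k^{-0.24},k^{-0.2}]$ in a geometric progression of ratio $2K$. Average independent samples $X$, one for each length. By~\eqref{eq:conflict}, needles of different lengths do not conflict. For a small enough constant in the theorem, $K\le(\log k)^{1/20}$. By Markov's inequality, some outcome $S_bf$ of the average uses $O(b^{-2}\log k)$ needles and satisfies
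\[
\|f-S_bf\|_{b^2/2}\le(\log k)^{-1/4}\|f\|_{2b^2}.
\]

\paragraph{Iterating over widths.} Let $b_i=k^{-1/4}(2K)^{1-i}$, for $i\le J=\Omega(\log k/\log K)$, with $b_J\ge k^{-0.3}$. Let $f_0$ be the periodization of $\N(0,b_0^2I)$, so that $\|f_0\|_{2b_1^2}\le Ck^{1/4}$. Set $f_i=f_{i-1}-S_{b_i}f_{i-1}$. Since $2b_{i+1}^2\le b_i^2/2$,
\[
\|f_J\|_{L^1}\le Ck^{1/4}(\log k)^{-J/4}\le k^{-c\log\log k/\log(1/\rho)}.
\]
Gaussians of different widths do not conflict, and $O(k^{0.6}\log^2k)$ of them are used. Lemma~\ref{lem:torus} completes the proof.
\end{proof}

\subsection{Three or More Dimensions}

In this subsection, constants may depend on $n$, and matrices carry the Frobenius inner product.

\begin{lemma}\label{lem:order}
For each $n\ge2$ there is a full-rank lattice $\Ord\subset\R^{n\times n}$ such that $|\det A|\ge1$ for all nonzero $A\in\Ord$, and $|\det B|\ge c$ for all nonzero $B$ in the dual lattice $\Ord^*$.
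\end{lemma}

\begin{proof}
There is a central division algebra $\mathbb D$ of dimension $n^2$ over $\mathbb Q$ with $\mathbb D\otimes\R\cong\R^{n\times n}$. For example, take local invariants $1/n$ at $2$, $-1/n$ at $3$, and $0$ elsewhere~\cite[Section~32]{Rei75}. Let $\Ord$ be an order in $\mathbb D$. On $\mathbb D$ the determinant is the reduced norm, which is a nonzero integer on $\Ord\setminus\{0\}$. The form $\operatorname{tr}(AB)$ is nondegenerate and is integral on $\Ord$. So the dual lattice for this form lies in $q^{-1}\Ord$, for some integer $q$. Its transpose is $\Ord^*$.
\end{proof}

For $n=2$, one can take the matrices $\left(\begin{smallmatrix}x_1+x_2\sqrt3&\;x_3+x_4\sqrt3\\-x_3+x_4\sqrt3&\;x_1-x_2\sqrt3\end{smallmatrix}\right)$ with $x\in\Z^4$. Their determinant is $x_1^2+x_3^2-3(x_2^2+x_4^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
For a small constant $c_0$, let
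\[
T=k^{\gamma/(4n^2)},\qquad S=c_0k^{1/n^2}/T,\qquad \delta=T^{n+1}/S^{n-1}.
\]
Then $\delta^n=O(k^{-1+1/n+\gamma/2})$. For $A\in\Ord$, let $g_A$ be the Gaussian density of
\[
(x,\;A\bar x+\delta z)\in\R^{2n-1},\qquad\text{where } x\sim\N(0,I_{n-1}),\quad z\sim\N(0,I_n),\quad\bar x=(1,x).
\]

\paragraph{The overlaps are small.} Let $A\ne A'$ and $H=I+(A-A')^\top(A-A')/(4\delta^2)$. Let $H'$ be $H$ without its first row and column, and $s=\det H/\det H'$. A Gaussian integral gives
\[
\int\sqrt{g_Ag_{A'}}=\E_x\,e^{-|(A-A')\bar x|^2/(8\delta^2)}=\frac{\sqrt s\,e^{(1-s)/2}}{\sqrt{\det H}}\le\frac1{\sqrt{\det H}}\le\frac{(2\delta)^n}{|\det(A-A')|}.
\]
By Lemma~\ref{lem:order}, every overlap is at most $(2\delta)^n\le k^{-1+1/n+\gamma}$.

\paragraph{The relation.} Fix $B_0\in\frac12\Ord^*\setminus\Ord^*$, and define
\[
F=\sum_{A\in\Ord}a_Ag_A,\qquad a_A=e^{2\pi i\langle A,B_0\rangle}e^{-\|A\|^2/(2S^2)}.
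\]
The coefficients are real, and the largest is $a_0=1$. For fixed $x$, the Fourier transform of $F(x,\cdot)$ at $\xi\in\R^n$ is the standard Gaussian density of $x$ multiplied by $e^{-\delta^2|\xi|^2/2}\,\Theta(\xi\bar x^\top)$. Here, by Poisson summation,
\[
\Theta(Z)\coloneqq\sum_{A\in\Ord}a_Ae^{i\langle A,Z\rangle}=CS^{n^2}\sum_{B\in2\pi(\Ord^*-B_0)}e^{-S^2\|B-Z\|^2/2}.
\]
Each $B$ in this sum is a nonzero element of $\pi\Ord^*$, so $|\det B|\ge c$. In contrast, $Z=\xi\bar x^\top$ has rank at most one. Hence all but one of the singular values of $B$ are at most $\|B-Z\|$, and
\[
c\le(\|Z\|+\|B-Z\|)\,\|B-Z\|^{n-1}.
\]
If $|\bar x|\le T$ and $|\xi|\le T/\delta$, then $\|Z\|\le(S/T)^{n-1}$. It follows that $\|B-Z\|\ge cT/S$ for every $B$, and so $|\Theta(Z)|\le CS^{n^2}e^{-cT^2}$. For larger $\xi$, we use $|\Theta|\le CS^{n^2}$ and the factor $e^{-\delta^2|\xi|^2/2}$. Fourier inversion gives
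\[
|F(x,y)|\le k^Ce^{-cT^2}\qquad\text{whenever }|\bar x|\le T.
\]
The terms with $\|A\|>ST$ have total absolute coefficient at most $k^Ce^{-cT^2}$. Each of the other $g_A$ has mass at most $Ce^{-cT^2}$ outside the set $\{|\bar x|\le T,\ |y|\le2ST^2\}$, which has volume at most $k^C$. Therefore
\[
\Big\|\sum_{\|A\|\le ST}a_Ag_A\Big\|_1\le k^Ce^{-cT^2}\le e^{-T}.
\]
This sum has $O((ST)^{n^2})\le k/2$ terms, and Lemma~\ref{lem:pad} applies.
\end{proof}

\section{Mixtures with Overlap $O(1/k)$}\label{sec:small}

The following proposition shows that the limiting exponent in Theorem~\ref{thm:lower}(c) cannot be improved. It concerns only the number of samples. Constants in this section may depend on $d$.

\begin{proposition}\label{prop:small}
For each $d$ there is $\kappa>0$ such that balanced mixtures of $k$ Gaussians in $\R^d$ with overlap at most $\kappa/k$ can be learned to accuracy $\eps$ from $\tilde O(k^3/\eps^2)$ samples.
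\end{proposition}

\begin{proof}
By~\cite{ABH+20}, $\tilde O(kd^2/\eta^2)$ samples give a density within $\eta$ of $P$ in $L^1$. Output any mixture $Q$ in the class that is also within $\eta$ of this density, so that $\|P-Q\|_1\le2\eta$. Write $P=\sum_ju_j$ and $Q=\sum_jv_j$, where the terms include their weights. We show that, for $\eta=c\eps/k$, the terms can be matched so that $\sum_j\|u_j-v_j\|_1\le4\eta$. This suffices.

Choose a small constant $\kappa_0$, and then $\kappa\ll\kappa_0$. Match two terms if their Gaussians are within TV distance $\kappa_0$. Each term has at most one partner. Let $F_j=u_j-v_j$, for $j\ge1$, be the matched differences. Suppose that each mixture has $m$ unmatched terms, and let $F_0$ be the difference of their sums.

\paragraph{Matched terms.} Each term has mass at most $3\kappa/k$ outside the region where it is the largest term of its mixture. Let $A_j$ be the intersection of these regions for $u_j$ and $v_j$, and let $A_0$ be the complement of $\bigcup_{j\ge1}A_j$. If $g_j$ is the Gaussian of $u_j$, then $\int_{A_j^c}g_j\le18\kappa+\kappa_0$.

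Nearby Gaussians satisfy $\int(g-g')^2/g\le C\|g-g'\|_1^2$, as one sees by making $g$ standard and expanding in the parameters of $g'$. So $\int F_j^2/g_j\le C\|F_j\|_1^2$, and Cauchy--Schwarz gives $\int_{A_j^c}|F_j|\le\frac14\|F_j\|_1$. Also $\int_{A_0^c}|F_0|\le6\kappa m/k$. Hence
\begin{equation}\label{eq:split}
\|P-Q\|_1\ge\sum_{j\ge0}\Big(\|F_j\|_1-2\int_{A_j^c}|F_j|\Big)\ge\frac12\sum_{j\ge1}\|F_j\|_1+\|F_0\|_1-\frac{12\kappa m}k .
\end{equation}

\paragraph{Two unmatched terms rarely tie.} Let $u$ and $v$ be unmatched terms of $P$ and $Q$, and let $q=\log(u/v)$. We claim that, for small $\tau$,
\begin{equation}\label{eq:tie}
\int_{|q|\le\tau}\min\{u,v\}\le C\sqrt\tau\int\min\{u,v\},
\end{equation}
where $C$ may depend on $\kappa_0$. We have $\min\{u,v\}=\sqrt{uv}\,e^{-|q|/2}$. Choose coordinates in which $\sqrt{uv}$ is proportional to the standard Gaussian and $q$ is diagonal. Since $u$ and $v$ are unmatched, some non-constant coefficient of $q$ has modulus at least $c$. Fix all coordinates except the one to which it belongs, and let $\gamma_1$ be the standard Gaussian measure on that line.

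Let $J$ be one of the at most two intervals on which $|q|\le\tau$, and let $J'$ be its dilation about its center by $K=c/\sqrt\tau$. By Chebyshev's bound for quadratics, $|q|\le2K^2\tau$ on $J'$. For small $c$, this is at most $1$ and also rules out $J'\supseteq[-1,1]$. If the center of $J$ is at distance at least $K|J|/4$ from $0$, then $J'$ contains $\lfloor K/4\rfloor$ disjoint translates of $J$ that are closer to $0$. Otherwise $J'$ contains $[-K|J|/4,K|J|/4]$, and this interval lies in $[-1,1]$. In both cases $\gamma_1(J')\ge cK\gamma_1(J)$, which proves~\eqref{eq:tie}.

\paragraph{There are no unmatched terms.} Suppose $m\ge1$. Let $\bar u$ and $\bar v$ be the pointwise maxima of the unmatched terms of $P$ and of $Q$. Then $\|F_0-(\bar u-\bar v)\|_1\le6\kappa m/k$ and $\int\bar u\ge m/(4k)$. Since $\min\{x,y\}$ is a positive semidefinite kernel on $[0,\infty)$, summing over unmatched terms gives
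\[
2\sum_{u,v}\int\min\{u,v\}\le\sum_{u,u'}\int\min\{u,u'\}+\sum_{v,v'}\int\min\{v,v'\}\le\frac{12m}k .
\]
By~\eqref{eq:tie}, for a small constant $\tau$ the set where $|\log(\bar u/\bar v)|\le\tau$ carries at most $m/(8k)$ of $\int\bar u$. Outside this set, $|\bar u-\bar v|\ge\tau\bar u/2$. Thus $\|F_0\|_1\ge(\tau/16-6\kappa)m/k$.

Taking $\kappa\ll\tau$, we obtain from~\eqref{eq:split} that $2\eta\ge\frac12\sum_{j\ge1}\|F_j\|_1+\tau m/(32k)$. By the choice of $\eta$, this forces $m=0$. Then~\eqref{eq:split} gives $\sum_j\|F_j\|_1\le4\eta$.
\end{proof}

\end{document}
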